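# Safeguarded adaptive methods: finite length without descent and the exact range of convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ou and Themelis gave a recipe under which linesearch-free proximal gradient iterations converge on convex problems, with rate $O(K^{-\nu})$ when the gradient is locally $\nu$-Hölder continuous. We strengthen both conclusions. First, if the curvature condition of the recipe holds with any positive margin, then the iterates have finite length. This requires no descent, no Kurdyka–Łojasiewicz inequality and no differentiability. With zero margin the length can be infinite, even for Lipschitz gradients. Second, under the original hypotheses the best cost gaps satisfy $\sum_K(P_K^{\min}/K)^{1/(1+\nu)}<\infty$, and this condition describes exactly how slowly the recipe can converge.

## I. Introduction

Many problems in signal processing, learning and control take the form
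$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x), \tag{P}
$$
and are commonly solved by the proximal gradient iterations
$$
x^{k+1}=\operatorname{prox}_{\gamma_{k+1}g}\bigl(x^k-\gamma_{k+1}\nabla f(x^k)\bigr). \tag{1}
$$

Malitsky and Mishchenko [12] showed that, for convex problems, the stepsizes can be computed from past gradients without enforcing a decrease of the cost. Proximal versions followed [10], [11], [13], and were extended to locally Hölder gradients in [16]. Ou and Themelis [17] then used these rules as safeguards for other stepsizes, such as those of Barzilai and Borwein (BB) [3]. Their main theorem gives convergence to a solution and the rate $O(K^{-\nu})$ for every sequence that obeys a three-part recipe. Related ways of stabilizing BB steps appear in [9], [22]. For twice continuously differentiable $f$, a recent rule that also uses function values yields summable cost gaps, hence a best gap of order $o(1/K)$ [21].

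Finer results are known for descent methods. Bounded gradient curves of convex functions on $\mathbb R^n$ have finite length [7], [14]. So do proximal gradient sequences with backtracking or with stepsizes below the inverse Lipschitz constant [4], [8]. Siegel and Wojtowytsch [19] used finite length to characterize the decay of the cost along convex gradient flows, showing in particular that $\liminf_{t\to\infty} t\log^2t\,(f(x(t))-\min f)=0$. These works are the closest to ours. We obtain results of both kinds for safeguarded methods, along which the cost need not decrease.

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex, $g$ is proper, lsc and convex, and $\arg\min\varphi\ne\emptyset$.

Under this assumption alone, $\nabla f(x^k)$ denotes a subgradient chosen freely at each iteration. For the rates we add the remaining hypothesis of [17].

**Assumption 2.** The gradient of $f$ is locally Hölder continuous of order $\nu\in(0,1]$.

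### A. Contributions

Let $P_k:=\varphi(x^k)-\min\varphi$ and $P_k^{\min}:=\min_{0\le i\le k}P_i$.

1. **Finite length.** If the curvature condition of the recipe holds with a margin $\varepsilon>0$, then $\sum_k\|x^{k+1}-x^k\|$ is finite, with an explicit bound, under Assumption 1 alone (Theorem 6). The methods of [11], [12] already have such a margin. The conclusion fails for $\varepsilon=0$ (Theorem 11).

2. **Exact rates.** Under the hypotheses of [17], with no margin,
$$
\sum_{K\ge1}\bigl(P_K^{\min}/K\bigr)^{\frac1{1+\nu}}<\infty
$$
(Theorem 7). Conversely, every positive nonincreasing sequence with this summability property is a lower bound for the gaps of some run of the recipe (Proposition 9).

Other algorithms, such as the universal methods of [15], have better rate exponents. Our results concern the class of safeguarded methods, for which the second item settles the possible rates.

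### B. Paper organization

Section II recalls the safeguard and outlines the arguments. Section III contains the main theorems, and Section IV applies them to arbitrary stepsize proposals. Section V gives the examples that show sharpness.

## II. Adaptive methods as safeguards

Write $s^k:=x^k-x^{k-1}$, $y^k:=\nabla f(x^k)-\nabla f(x^{k-1})$, and
$$
\rho_k:=\frac{\gamma_k}{\gamma_{k-1}},\qquad \ell_k:=\frac{\langle y^k,s^k\rangle}{\|s^k\|^2},\qquad L_k:=\frac{\|y^k\|}{\|s^k\|}.
$$
For $q\in[1,2]$ and $\varepsilon\in[0,\frac12)$, with the convention $1/0=\infty$, let
$$
\gamma_{k+1}^{\rm safe}:=\gamma_k\min\left\{\sqrt{\tfrac1q+\rho_k},\ \sqrt{\frac{1/2-\varepsilon}{[\gamma_k^2L_k^2-(2-q)\gamma_k\ell_k+1-q]_+}}\right\}. \tag{2}
$$
For $\varepsilon=0$ this is the adaPG update [10] used as a safeguard in [17]. For $q=1$ and $\varepsilon=\frac14$ it is the update of [11], which dominates that of [12].

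### A. The absence of descent

The stepsize (2) is fixed before the curvature ahead is observed. One step can therefore increase the cost gap by an arbitrary factor, and the recovery can itself contain such increases. Arguments based on sufficient decrease and the Kurdyka–Łojasiewicz inequality [1] do not apply, and convex functions can violate that inequality anyway [5]. The iterates also need not be self-contracted, which is the property used in [4], [8].

### B. Iterates as reference points

The Lyapunov function of adaPG is normally centered at a solution. On a finite window of iterations, it also decreases when centered at the best iterate of the window. The squared distances to two such centers differ by an affine function, so together they control the variation of the sequence in one direction. An induction on the dimension then controls all directions.

Without a margin this argument fails. For the rate we instead extract subsequences that are self-contracted up to summable errors.

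## III. Convergence of safeguarded methods revisited

Iterations (1) start from $x^{-1}\in\mathbb R^n$ and $\gamma_{-1},\gamma_0>0$. We take $\rho_0\le2$, since larger values only change the constants. If $s^k=0$, then $x^k$ solves (P), and we disregard this case. For $k\ge0$, let
$$
v^k:=y^k-s^k/\gamma_k\in\partial\varphi(x^k),\qquad r_k:=\|v^k\|,\qquad r_k^{\min}:=\min_{0\le i\le k}r_i,\qquad t_k:=\gamma_{k+1}r_k.
$$

### A. A convergence recipe with margin

> **Recipe.** There are $q\in[1,2]$, $\varepsilon\in[0,\frac12]$ and $\lambda>0$ such that, for all $k\ge0$:
>
> **P1.** $1+q\rho_k-q\rho_{k+1}^2\ge0$.
>
> **P2.** $\frac12-\rho_{k+1}^2\bigl[\gamma_k^2L_k^2-(2-q)\gamma_k\ell_k+1-q\bigr]\ge\varepsilon$.
>
> **P3.** Either $\gamma_{k+1}\ge\gamma_k$, or $\min\{\gamma_l,\gamma_{k+1}\}\ge\lambda\|s^l\|^{1-\nu}$ for some $0\le l\le k$.

The recipe of [17] is the case $\varepsilon=0$. Note that P1 gives $\rho_k\le2$ for all $k$.

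**Fact 1** ([17]). *Under Assumptions 1 and 2 and P1–P3, the iterates converge to a solution and $P_K^{\min}=O(K^{-\nu})$.*

### B. Preliminary results

A sequence $(z_m)$ is *self-contracted* if $\|z_{m+1}-z_{m'}\|\le\|z_m-z_{m'}\|$ whenever $m<m'$.

**Fact 2** ([7, Thm. 3.3]). *The length of a self-contracted sequence in $\mathbb R^d$ is at most its diameter times a constant depending only on $d$.*

For $z\in\operatorname{dom}g$, define
$$
V_k(z):=\|x^{k+1}-z\|^2+\|s^{k+1}\|^2+2\gamma_{k+1}(1+q\rho_{k+1})\bigl(\varphi(x^k)-\varphi(z)\bigr),
$$
and let $w_k:=\gamma_{k+1}(1+q\rho_{k+1}-q\rho_{k+2}^2)$, which is nonnegative under P1. The next lemma is the Lyapunov analysis of [11], [13], [16]. We include a proof because we need it for nonoptimal $z$.

**Lemma 3.** *Let Assumption 1, P1 and P2 hold. For $z\in\operatorname{dom}g$ put $p_k:=\varphi(x^k)-\varphi(z)$. Then, for all $k\ge0$:*

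1. $\|s^{k+1}\|\le t_k\le3\|s^k\|$.
2. $\|x^{k+1}-z\|^2+2\gamma_{k+1}p_k\le\|x^k-z\|^2+t_k^2$.
3. $V_{k+1}(z)\le V_k(z)-2w_kp_k-2\varepsilon\|s^{k+1}\|^2$.
4. *If $p_k\ge0$, then*
$$
\max\bigl\{\tfrac12\|x^k-z\|^2,\ \|x^{k+1}-z\|^2,\ 2w_kp_k\bigr\}\le V_k(z)\le\bigl(\|x^k-z\|+12\|s^k\|\bigr)^2 .
$$

*Proof.* Let $h^k:=-s^k/\gamma_k-\nabla f(x^{k-1})\in\partial g(x^k)$, so that $v^k=\nabla f(x^k)+h^k$. Monotonicity of $\partial g$ gives
$$
0\le\langle h^{k+1}-h^k,s^{k+1}\rangle=-\langle s^{k+1}/\gamma_{k+1}+v^k,s^{k+1}\rangle,
$$
whence $\|s^{k+1}\|\le t_k$. Since $\gamma_k^2r_k^2=(1-2\gamma_k\ell_k+\gamma_k^2L_k^2)\|s^k\|^2$, property P2 reads
$$
t_k^2\le(\tfrac12-\varepsilon)\|s^k\|^2+q\rho_{k+1}^2(1-\gamma_k\ell_k)\|s^k\|^2. \tag{3}
$$
As $\ell_k\ge0$ and $q\rho_{k+1}^2\le1+q\rho_k\le5$, item 1 follows.

The subgradient inequalities for $f$ at $x^k$, and for $g$ at $x^{k+1}$ and $x^k$, yield
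$$
\varphi(z)\ge\varphi(x^k)+\langle v^k,s^{k+1}\rangle-\gamma_{k+1}^{-1}\langle s^{k+1},z-x^{k+1}\rangle .
$$
Multiply by $2\gamma_{k+1}$, expand the last inner product, and use $-2\gamma_{k+1}\langle v^k,s^{k+1}\rangle-\|s^{k+1}\|^2\le t_k^2$. This gives item 2.

Next,
$$
(1-\gamma_{k+1}\ell_{k+1})\|s^{k+1}\|^2=-\gamma_{k+1}\langle v^{k+1},s^{k+1}\rangle\le\gamma_{k+1}(p_k-p_{k+1}).
$$
Hence (3) and item 1 imply
$$
t_{k+1}^2+\|s^{k+2}\|^2\le(1-2\varepsilon)\|s^{k+1}\|^2+2q\rho_{k+2}^2\gamma_{k+1}(p_k-p_{k+1}).
$$
Adding item 2 at index $k+1$ proves item 3.

The lower bounds in item 4 follow from the definition of $V_k$. For the upper bound, let $d=\|x^k-z\|$. Then $\gamma_{k+1}p_k\le t_kd$, and items 1 and 2 give $V_k(z)\le d^2+2t_k^2+8t_kd\le(d+4t_k)^2\le(d+12\|s^k\|)^2$. ∎

Fix $x^\star\in\arg\min\varphi$ and let $D:=\sqrt{V_0(x^\star)}$. By Lemma 3, for all $k\ge0$,
$$
\|x^k-x^\star\|\le\sqrt2D,\qquad\|s^{k+1}\|\le D,\qquad\gamma_{k+1}P_k\le D^2,\qquad\sum_{i\ge0}w_iP_i\le D^2. \tag{4}
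$$
Under Assumption 2, $L$ denotes a $\nu$-Hölder modulus of $\nabla f$ on a compact convex set containing all iterates.

**Lemma 4.** *Let Assumptions 1 and 2 and P1–P3 hold. For each $k\ge0$, either $\gamma_{k+1}\ge\gamma_0$, or there is $0\le l\le k$ with*
$$
\gamma_{k+1}\ge\lambda\|s^l\|^{1-\nu}\qquad\text{and}\qquad r_l\le(L+\lambda^{-1})\|s^l\|^\nu .
$$

*Proof.* If $\gamma_{k+1}<\gamma_0$, apply P3 at the last $k'\le k$ with $\gamma_{k'+1}<\gamma_{k'}$. Then use $\gamma_{k+1}\ge\gamma_{k'+1}$ and $r_l\le\|y^l\|+\|s^l\|/\gamma_l$. ∎

The next lemma is purely geometric. Induction on the dimension is also used for self-contracted curves in [20], and Step 3 below is a discrete rising sun argument. We write $[a,b]$ for a window of integers and $\delta(a,b):=\operatorname{diam}\{x^a,\dots,x^b\}$.

**Lemma 5** (chord criterion). *Let $(x^k)_{k\ge0}$ be any sequence in $\mathbb R^n$, and let $M\ge1$. Suppose that every window $[a,b]$ with $\delta:=\delta(a,b)>0$ admits an index $c$ with $a<c\le b$ and a chord $u=x^i-x^j$ with $i,j\in[a,b]$ such that*
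$$
\delta(c,b)\le\frac\delta2,\qquad\|u\|\ge\frac\delta8,\qquad\sum_{k=a+1}^c|\langle u,s^k\rangle|\le M\delta\|u\|. \tag{5}
$$
*Then $\sum_{k=a+1}^b\|s^k\|\le(144M)^n\,\delta(a,b)$ for every window.*

*Proof.* For a subspace $E$ with orthogonal projector $\Pi_E$, let $\Lambda_E(a,b):=\sum_{k=a+1}^b\|\Pi_Es^k\|$. Put $\Lambda:=\Lambda_{\mathbb R^n}$ and $A:=144M$. We prove by induction on $d=\operatorname{codim}E$ that every window satisfies
$$
\Lambda(a,b)\le A^d\bigl(\Lambda_E(a,b)+\delta(a,b)\bigr). \tag{6}
$$
The case $d=0$ is trivial, and $d=n$ is the assertion. Let $d\ge1$, and call $[a,b]$ *thin* if $\Lambda_E(a,b)<\delta(a,b)/16$.

*Step 1.* Let $[a,b]$ be thin, with $c,u,\delta$ as in (5). Then $\|\Pi_Eu\|\le\Lambda_E(a,b)<\|u\|/2$. Thus $E':=E+\mathbb Ru$ has codimension $d-1$, and $u^\perp:=u-\Pi_Eu$ satisfies $\|u^\perp\|\ge\|u\|/2\ge\|\Pi_Eu\|$. For any vector $s$,
$$
\|\Pi_{E'}s\|\le\|\Pi_Es\|+\frac{|\langle u^\perp,s\rangle|}{\|u^\perp\|}\le2\|\Pi_Es\|+\frac{2|\langle u,s\rangle|}{\|u\|}.
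$$
So $\Lambda_{E'}(a,c)\le(\frac18+2M)\delta$, and the induction hypothesis gives $\Lambda(a,c)\le4MA^{d-1}\delta$.

*Step 2.* Suppose that $[a',b]$ is thin for every $a\le a'<b$. Apply Step 1 to $[a,b]$, then to $[c,b]$, and so on. Each diameter is at most half the previous one, so
$$
\Lambda(a,b)\le8MA^{d-1}\delta(a,b).
$$

*Step 3.* For a general window, set $b_0=b$. Let $b_{i+1}$ be the largest index in $[a,b_i-1]$ for which $[b_{i+1},b_i]$ is not thin, and stop when there is none. Step 2 applies to $[b_{i+1}+1,b_i]$, so
$$
\Lambda(b_{i+1},b_i)\le9MA^{d-1}\delta(b_{i+1},b_i)\le A^d\Lambda_E(b_{i+1},b_i).
$$
Step 2 also applies to the leftover window starting at $a$, whose length is therefore at most $A^d\delta(a,b)$. Summing proves (6). ∎

### C. Convergence analysis

**Theorem 6** (finite length). *Let Assumption 1, P1 and P2 hold with $\varepsilon>0$. Then, with the absolute constant $C=1.2\cdot10^8$,*
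$$
\sum_{k\ge0}\|x^{k+1}-x^k\|\le3\,(C/\varepsilon)^nD .
$$
*In particular, $(x^k)$ converges to a point $x^\infty$. This point solves (P) in each of the following cases:*

1. *$\sum_k\gamma_k=\infty$.*
2. *$f$ is differentiable at $x^\infty$ and $\gamma_kL_k\not\to0$.*
3. *Assumption 2 and P3 hold. In this case, moreover, $\sum_k(r_k^{\min})^{1/\nu}<\infty$, and hence $r_K^{\min}=o(K^{-\nu})$.*

*Proof.* We verify (5) on a window $[a,b]$ with $a\ge0$ and diameter $\delta>0$. Let $z$ be an iterate of least cost in the window.

**Claim 6(a).** $S:=\sum_{k=a+1}^b\|s^k\|^2\le85\delta^2/\varepsilon$.

By Lemma 3(3) and 3(4), $2\varepsilon\sum_{k=a+2}^b\|s^k\|^2\le V_{a+1}(z)\le(13\delta)^2$. The remaining term is at most $\delta^2\le\delta^2/(2\varepsilon)$. This proves the claim.

Let $c$ be the first index in $[a+1,b]$ with
$$
\|x^c-z\|+12\|s^c\|\le\delta/4,
$$
and let $c=b$ if there is none.

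**Claim 6(b).** $\delta(c,b)\le\delta/2$.

This is trivial if $c=b$. Otherwise, for $c<k\le b$, Lemma 3 gives $\|x^k-z\|^2\le V_{k-1}(z)\le V_c(z)\le(\delta/4)^2$. Also $\|x^c-z\|\le\delta/4$, and the claim follows.

Some iterate of the window lies at distance at least $\delta/2$ from $z$. Among the iterates of the window at distance at least $\delta/8$ from $z$, let $z'$ be one of least cost. Put $u:=z-z'$, so that $\|u\|\ge\delta/8$.

**Claim 6(c).** $\sum_{k=a+1}^c|\langle u,s^k\rangle|\le10^5\delta^2/\varepsilon$.

Let $\zeta\in\{z,z'\}$ and $a<k<c$. We show that
$$
\|x^{k+1}-\zeta\|^2-\|x^k-\zeta\|^2\le576\|s^k\|^2. \tag{7}
$$
If $\varphi(\zeta)\le\varphi(x^k)$, this follows from Lemma 3(1) and 3(2). Otherwise $\zeta=z'$ and $\|x^k-z\|<\delta/8$. Since $k<c$, we then have $\delta<96\|s^k\|$. The left side of (7) is at most $2\delta\|s^{k+1}\|\le6\delta\|s^k\|$, which proves (7).

On $[a,c]$, the positive increments of $\|x^k-\zeta\|^2$ thus sum to at most $\delta^2+576S$. This sequence takes values in $[0,\delta^2]$, so its total variation is at most $3\delta^2+1152S$. The difference $\|x-z'\|^2-\|x-z\|^2$ equals $2\langle u,x\rangle$ plus a constant. Therefore
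$$
\sum_{k=a+1}^c|\langle u,s^k\rangle|\le3\delta^2+1152S\le10^5\delta^2/\varepsilon ,
$$
as claimed.

Thus (5) holds with $M=8\cdot10^5/\varepsilon$. By (4) the whole sequence has diameter at most $3D$, and Lemma 5 gives the length bound.

It remains to prove optimality of $x^\infty$. Since $\partial\varphi$ has closed graph, it suffices to find iterates converging to $x^\infty$ along which $r_k\to0$. Lemma 3(1) gives $\sum_k\gamma_{k+1}r_k<\infty$, which settles case 1.

In case 2, $y^k\to0$ by [18, Thm. 24.5], and $\gamma_kL_k\ge\vartheta>0$ along a subsequence. Along it, $r_k\le(1+1/\vartheta)\|y^k\|\to0$.

In case 3, Lemma 4 and $r_k^{\min}\le r_0$ give $\gamma_{k+1}\ge c_0(r_k^{\min})^{(1-\nu)/\nu}$ for some $c_0>0$. Hence $c_0\sum_k(r_k^{\min})^{1/\nu}\le\sum_k\gamma_{k+1}r_k<\infty$, and monotonicity gives $r_K^{\min}=o(K^{-\nu})$. All $r_k$ are positive by Lemma 3(1), so $\liminf_k r_k=0$. ∎

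The second theorem needs no margin, so it also covers runs of infinite length.

**Theorem 7** (rate). *Let Assumptions 1 and 2 and P1–P3 hold, possibly with $\varepsilon=0$. Then*
$$
\sum_{K\ge1}\Bigl(\frac{P_K^{\min}}K\Bigr)^{\frac1{1+\nu}}\le C',
$$
*where $C'<\infty$ depends only on $n,\nu,\lambda,L,\gamma_0,P_0$ and $D$. In particular,*
$$
P_K^{\min}=o(K^{-\nu})\qquad\text{and}\qquad\liminf_{K\to\infty}K^\nu(\log K)^{1+\nu}P_K^{\min}=0 .
$$

*Proof.* The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on the listed quantities. All $P_k$ are positive, since $P_k=0$ would give $s^{k+1}=0$. Put $\theta:=\nu/4$, $\eta_j:=2^{-j}P_0$, and
$$
I_j:=\{k\ge0:\ \eta_j/2<P_k^{\min}\le\eta_j\},\qquad j\ge0 .
$$
These sets are consecutive windows, possibly empty, and they are finite by Fact 1. The *height* of $k\in I_j$ is the integer $i\ge0$ with $2^{i-1}\eta_j<P_k\le2^i\eta_j$. Call $k\in I_j$ *calm* if
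$$
e_k:=\|s^{k+1}\|^2+\gamma_{k+1}P_k\le4^{-\theta j}.
$$
The definition of $V_k$ gives $V_k(z)\le(\|x^k-z\|+\sqrt{e_k})^2+10e_k$. For calm $k\in I_j$ it follows that
$$
V_k(z)\le\bigl(\|x^k-z\|+5\cdot2^{-\theta j}\bigr)^2. \tag{8}
$$

**Claim 7(a).** *There are numbers $\delta_j$ with $\sum_j\delta_j\lesssim1$ such that $2^{\theta j}\delta_j$ is nondecreasing and at least $1$, and*
$$
r_k\gtrsim\mu_j:=2^{-j}/\delta_j\quad\text{for calm }k\in I_j,\qquad\sum_{k\in I_j\text{ calm}}w_k\lesssim2^j\delta_j^2 .
$$

Fix a height $i$ and a residue class modulo $i+2$. Let $j_1<j_2<\cdots$ be the members $j$ of this class for which $I_j$ contains a calm index of height $i$. Let $k_m$ be the first such index in $I_{j_m}$, and put $z_m:=x^{k_m}$. If the list is finite, append $x^\star$ to $(z_m)$. Because of the spacing of the $j_m$,
$$
\varphi(z_{m'})-\min\varphi\le\eta_{j_m}/4\qquad(m'>m). \tag{9}
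$$

For $m'\ge m+2$, the cost of $z_{m'}$ is therefore below that of every iterate up to index $k_{m+1}$. Lemma 3, (8) and (4) give
$$
\|z_{m+1}-z_{m'}\|^2\le V_{k_m}(z_{m'})\le\|z_m-z_{m'}\|^2+B^22^{-\theta j_m},\qquad B^2:=30D+25.
$$
The outer inequality is trivial for $m'=m+1$. Let $h_m:=B\sum_{l\ge m}2^{-\theta j_l/2}$, with the value $0$ at an appended point. Since
$$
(h_m-h_{m'})^2\ge B^22^{-\theta j_m}+(h_{m+1}-h_{m'})^2,
$$
the sequence $(z_m,h_m)$ is self-contracted in $\mathbb R^{n+1}$. Its diameter is $\lesssim1$, so Fact 2 yields $\sum_m\|z_m-z_{m+1}\|\lesssim1$.

Set $\delta_{j_m,i}:=\|z_m-z_{m+1}\|+5\cdot2^{-\theta j_m}$. Set $\delta_{j,i}:=0$ when $I_j$ has no calm index of height $i$. Summing over the residue classes gives $\sum_j\delta_{j,i}\lesssim i+2$.

Now take $j=j_m$ and $z=z_{m+1}$. By (9), $\varphi(x^k)-\varphi(z)\ge P_k/2$ on $I_j$. Hence $V_k(z)\le\delta_{j,i}^2$ for all $k\in I_j$ with $k\ge k_m$. For these $k$,
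$$
P_k/2\le r_k\|x^k-z\|\le\sqrt2\,r_k\delta_{j,i}.
$$
Telescoping Lemma 3(3), and using Lemma 3(4) at the last index of $I_j$, also gives $\sum_{k\in I_j,\,k\ge k_m}w_kP_k\le\delta_{j,i}^2$. So the calm indices of height $i$ in $I_j$ satisfy
$$
r_k\gtrsim2^{i-j}/\delta_{j,i},\qquad\sum w_k\lesssim2^{j-i}\delta_{j,i}^2 .
$$
The claim follows with
$$
\delta_j:=2^{-\theta j}+\sum_{l\le j}2^{-\theta(j-l)}\sum_{i\ge0}2^{-i/2}\delta_{l,i}.
$$
Note that $(\mu_j)$ is nonincreasing and $2^{-j}\lesssim\mu_j\le2^{-(1-\theta)j}$.

**Claim 7(b).** *$\gamma_{k+1}\gtrsim\Gamma_j:=\mu_j^{(1-\nu)/\nu}$ for all $k\in I_j$.*

Since $\Gamma_j\le1$, only the second alternative of Lemma 4 needs attention. Its index $l$ lies in some $I_{j'}$ with $j'\le j$, and it suffices to show that $\|s^l\|^\nu\gtrsim\mu_j$. If $l$ is calm, then $\|s^l\|^\nu\gtrsim r_l\gtrsim\mu_{j'}\ge\mu_j$. Otherwise, by (4),
$$
4^{-\theta j}<e_l\le(1+\sqrt2)Dt_l\le8D\|s^l\|,
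$$
so $\|s^l\|^\nu\gtrsim2^{-j/2}\ge\mu_j$.

**Claim 7(c).** *If $k\in I_j$ is not calm, then $\gamma_{k+1}P_k\gtrsim2^{-(1-\theta)j}$.*

This is clear if $\gamma_{k+1}P_k\ge\frac124^{-\theta j}$ or $\gamma_{k+1}\ge2^{\theta j}$. Otherwise $\sigma:=\|s^{k+1}\|$ satisfies $\sigma\ge\frac122^{-\theta j}$ and $\sigma/\gamma_{k+1}\ge\frac124^{-\theta j}$. The subgradient inequality for $g$ at $x^{k+1}$ gives
$$
g(x^{k+1})-g(x^k)+\langle\nabla f(x^k),s^{k+1}\rangle\le-\sigma^2/\gamma_{k+1}.
$$
By convexity of $g$ and Hölder continuity, for $0\le\tau\le\sigma$,
$$
\min\varphi\le\varphi\bigl(x^k+\tfrac\tau\sigma s^{k+1}\bigr)\le\varphi(x^k)-\tau\sigma/\gamma_{k+1}+L\tau^{1+\nu}.
$$
Take $\tau=\min\{\frac12,(4L)^{-1/\nu}\}2^{-j/2}$. Then $\tau\le\sigma$ and $L\tau^\nu\le\sigma/(2\gamma_{k+1})$. Hence
$$
\gamma_{k+1}P_k\ge\tau\sigma/2\gtrsim2^{-(1/2+\theta)j}\ge2^{-(1-\theta)j}.
$$

**Claim 7(d).** $|I_j|\lesssim2^{j/\nu}\delta_j^{(1+\nu)/\nu}+(j+1)2^{(1-\theta)j}$.

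Call $k$ *dissipative* if $w_k\ge\gamma_{k+1}/10$. If $k$ is not dissipative, then $\rho_{k+2}^2>0.45+\rho_{k+1}$. Thus $\rho_{k+2}>0.67$, and $\rho_{k+2}>1.05$ if $k-1$ is not dissipative either.

Cut $I_j$ after each dissipative index. Every resulting piece $[a,b]$ satisfies
$$
\gamma_{b+1}\ge\tfrac12\,1.05^{\,b-a}\gamma_{a+1}\gtrsim1.05^{\,b-a}\Gamma_j .
$$
Its cardinality is therefore $\lesssim\gamma_{b+1}/\Gamma_j$. It is also $\lesssim j+1$, because $\gamma_{b+1}\lesssim2^j$ by (4) and $\Gamma_j\gtrsim2^{-j/\nu}$.

By Claim 7(a), the pieces that end at a calm dissipative index have total cardinality
$$
\lesssim\Gamma_j^{-1}\sum_{k\in I_j\text{ calm}}w_k\lesssim2^j\delta_j^2/\Gamma_j=2^{j/\nu}\delta_j^{(1+\nu)/\nu}.
$$
By Claim 7(c) and the last bound in (4), the number of dissipative indices in $I_j$ that are not calm is $\lesssim2^{(1-\theta)j}$. At most one piece ends at a nondissipative index. This proves the claim.

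Finally, $\sum_{K=1}^NK^{-1/(1+\nu)}\lesssim N^{\nu/(1+\nu)}$, so
$$
\sum_{K\in I_j,\,K\ge1}\Bigl(\frac{P_K^{\min}}K\Bigr)^{\frac1{1+\nu}}\lesssim\bigl(2^{-j}|I_j|^\nu\bigr)^{\frac1{1+\nu}}\lesssim\delta_j+\bigl((j+1)2^{-\theta j}\bigr)^{\frac\nu{1+\nu}} .
$$
Summing over $j$ proves the bound. The terms of the series are nonincreasing, hence $o(1/K)$, which gives $P_K^{\min}=o(K^{-\nu})$. The last assertion follows from the divergence of $\sum1/(K\log K)$. ∎

## IV. Choice of stepsizes

Let $\gamma_{k+1}^{\rm fast}$ be any proposed stepsize, for instance a BB step or one of the Anderson-type steps in [17]. Adding a floor to the safeguard removes the need for assumptions on the proposal or knowledge of $\nu$.

> **Algorithm 1.** Choose $q\in[1,2]$, $\varepsilon\in(0,\frac12)$, $\vartheta\in(0,1]$ and $\gamma_{-1}=\gamma_0>0$. Run (1) with
> $$\gamma_{k+1}=\min\bigl\{\gamma_{k+1}^{\rm safe},\ \max\{\gamma_{k+1}^{\rm fast},\vartheta/L_k\}\bigr\},\qquad k\ge0.$$

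The floor never alters the long BB proposal, since $1/\ell_k\ge1/L_k$.

**Corollary 8.** *Under Assumption 1, the iterates of Algorithm 1 have finite length. Their limit solves (P) whenever $f$ is differentiable there. If Assumption 2 also holds, then so do the rates of Theorems 6(3) and 7.*

*Proof.* Properties P1 and P2 hold by construction. The bracket in (2) is at most $\gamma_k^2L_k^2$. Thus, with $c:=\min\{\vartheta,\sqrt{1/2-\varepsilon}\}$,
$$
\gamma_{k+1}\ge\min\bigl\{\gamma_k\sqrt{1/2+\rho_k},\ c/L_k\bigr\}. \tag{10}
$$
If $\gamma_kL_k\to0$, then (10) gives $\rho_k>1$ eventually, so $\sum_k\gamma_k=\infty$. Hence case 1 or case 2 of Theorem 6 applies.

We check P3 under Assumption 2 as in [17]. Suppose that $\gamma_{k+1}<\gamma_k$. If $\gamma_{k+1}\ge c/L_k$, take $l=k$. Otherwise (10) gives $\rho_{k+1}\ge1/\sqrt2$ and $\rho_k<1/2$. Then $k\ge1$, and (10) at index $k-1$ gives $\gamma_k\ge c/L_{k-1}$, so we take $l=k-1$. In both cases
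$$
\min\{\gamma_l,\gamma_{k+1}\}\ge\frac c{\sqrt2L_l}\ge\frac c{\sqrt2L}\|s^l\|^{1-\nu}.\qquad∎
$$

## V. Worst-case examples

In this section $g=0$, so $v^k=\nabla f(x^k)$. Property P2 then becomes
$$
\rho_{k+1}^2\bigl(\|v^k\|^2-q\langle v^k,v^{k-1}\rangle\bigr)\le(\tfrac12-\varepsilon)\|v^{k-1}\|^2, \tag{11}
$$
or equivalently $\|s^{k+1}\|^2\le(\frac12-\varepsilon)\|s^k\|^2+q\rho_{k+1}\langle s^{k+1},s^k\rangle$.

### A. The rate condition is exact

The following is a discrete Hölder counterpart of the construction in [19, Lem. 2.7].

**Proposition 9.** *Let $\nu\in(0,1]$ and $q\in[1,2]$, and let $(a_K)_{K\ge1}$ be positive and nonincreasing. Some run satisfying Assumptions 1 and 2 and P1–P3 has $P_K^{\min}\ge a_K$ for all $K\ge1$ if and only if $\sum_K(a_K/K)^{1/(1+\nu)}<\infty$.*

*Proof.* Necessity is Theorem 7. For sufficiency, let $b_K:=(a_K/K)^{1/(1+\nu)}$, $\sigma_{-1}=\sigma_0:=b_1$, and
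$$
\sigma_k:=\max\{\sigma_{k-1}/2,\ b_{\lceil k/2\rceil}\}\qquad(k\ge1).
$$
This sequence is nonincreasing and summable. Put $x^k:=\sum_{i\ge k}\sigma_i\in\mathbb R$.

Let $\chi$ interpolate the pairs $(x^k,\sigma_k)$ linearly, vanish on $(-\infty,0]$, and be constant on $[x^{-1},\infty)$. It is nondecreasing and $1$-Lipschitz. Thus $f(x):=\int_0^x\chi^\nu$ is convex, has a $\nu$-Hölder derivative, and is minimized at $0$.

The points $x^k$ follow (1) with $\gamma_{k+1}=\sigma_k^{1-\nu}$, and we set $\gamma_{-1}=\gamma_0$. Property P1 holds because $\rho_k\in[\frac12,1]$. The left side of (11) is nonpositive, so P2 holds with $\varepsilon=\frac12$. Property P3 holds with $l=k$ and $\lambda=\frac12$. Finally,
$$
P_K^{\min}=f(x^K)\ge\sum_{k=K}^{2K-1}\sigma_k\sigma_{k+1}^\nu\ge K\sigma_{2K}^{1+\nu}\ge a_K.\qquad∎
$$

### B. The margin is necessary

We first construct a cycle for a nonsmooth function, and then embed rescaled copies of it in a smooth problem.

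**Lemma 10.** *For some $q\in(1,1.05)$ there are a sublinear function $\psi:\mathbb R^2\to[0,\infty)$ and a nonconstant $6$-periodic sequence*
$$
p_{i+1}=p_i-\bar\gamma_{i+1}u_i,\qquad u_i\in\partial\psi(p_i),
$$
*that satisfies P1, and P2 with $\varepsilon=0$. Moreover, $p_0=p_3=0$ and $\|p_1\|=\|p_4\|=1$. The stepsizes are $3$-periodic, with $(\bar\gamma_1,\bar\gamma_2,\bar\gamma_3)=(\kappa,1/\beta,1)$, where $1.2\le\beta<1.242$ and $\kappa^2=1/q+\beta>2$.*

*Proof.* For $\omega\in[1.245,1.25]$ define
$$
\beta=\frac{2\omega-1}{4\omega^2-5},\quad q=\frac\omega\beta,\quad\alpha=\beta^2-\frac1q,\quad\kappa=\sqrt{\frac1q+\beta},\quad A=\frac2{3+2\omega},\quad B=\frac\beta{1+\beta}.
$$
The quantities $\beta,q,\kappa,A,B$ are monotone in $\omega$. Their endpoint values give the stated ranges of $\beta$ and $q$, as well as
$$
1.469<\kappa<1.497,\qquad0.3636<A<0.3644,\qquad0.545<B<0.554 .
$$
The product $\alpha\beta\kappa$ exceeds $1.01$ at $\omega=1.245$ and is below $0.85$ at $\omega=1.25$. Fix $\omega$ with $\alpha\beta\kappa=1$. Direct substitution shows that
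$$
A(\tfrac32+\omega)=1,\qquad A+(\omega-1)B=\tfrac12. \tag{12}
$$

Define angles by $\cos\theta_1=B/\sqrt A$ and $\cos\theta_2=\kappa\sqrt A$, so that $0<\theta_1<26^\circ$ and $0<\theta_2<28^\circ$. Let $p_1$ and $e$ be the unit vectors at angles $-\theta_1$ and $\theta_2$, and let $R$ be the linear reflection exchanging them. Put
$$
p_0=0,\qquad p_2=(\sqrt A,0),\qquad p_{i+3}=-Rp_i,\qquad u_i=(p_i-p_{i+1})/\bar\gamma_{i+1}.
$$

The stepsize ratios cycle through $\kappa,\alpha,\beta$. Property P1 holds because $\beta^2=1/q+\alpha$, $\kappa^2=1/q+\beta$ and $\alpha<1$. Property P2 holds with equality if
$$
1-2B+A=\tfrac12+q\alpha(B-1),\qquad A=\tfrac12(1-2B+A)+\omega(B-A),\qquad1=\tfrac A2+q\kappa^2A .
$$
All three identities follow from (12), using $q\alpha=\omega\beta-1$, $\beta(1-B)=B$ and $q\kappa^2=1+\omega$.

Let $\psi:=\max\{0,\max_i\langle u_i,\cdot\rangle\}$. By symmetry, it remains to show that $\psi(p_i)=\langle u_i,p_i\rangle$ for $i=1,2$. We have $u_1=\beta(p_1-p_2)$, $u_2=p_2$ and $u_3=e/\kappa$, so
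$$
\langle u_1,p_1\rangle=\langle u_2,p_1\rangle=B\ge\frac{\cos(\theta_1+\theta_2)}\kappa=\langle u_3,p_1\rangle,
$$
$$
\langle u_2,p_2\rangle=\langle u_3,p_2\rangle=A\ge\beta(B-A)=\langle u_1,p_2\rangle,
$$
where the last inequality is equivalent to $B^2\le A$. Also,
$$
\langle u_1,e\rangle=\beta\bigl(\cos(\theta_1+\theta_2)-\kappa A\bigr)>0 .
$$
Thus $u_1,u_2,u_3$ have nonnegative inner products with the cone spanned by $p_1$ and $e$. This cone contains $p_2$ and is invariant under $R$. Hence $u_4,u_5,u_6$ have nonpositive inner products with $p_1$ and $p_2$. ∎

We use the following extension theorem [2]. If points $x^i\in\mathbb R^n$, values $f_i$ and vectors $v^i$ satisfy
$$
\mathcal D_{ij}:=f_j-f_i-\langle v^i,x^j-x^i\rangle\ge c\|v^i-v^j\|^2\qquad\text{for all }i,j \tag{13}
$$
with some $c>0$, then there is a convex $f$ with globally Lipschitz gradient such that $f(x^i)=f_i$ and $\nabla f(x^i)=v^i$. The index set may be infinite.

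**Theorem 11.** *For $q$ as in Lemma 10, there is a convex $f:\mathbb R^3\to\mathbb R$, with a minimizer and a globally Lipschitz gradient, on which some run satisfying P1–P3 with $\varepsilon=0$ has infinite length.*

*Proof.* Let
$$
\delta_m=4^{-m^2},\qquad\Gamma_m=\delta_m^{-2},\qquad G_m=\delta_m^3,\qquad\tau_m=2^{-m}.
$$
We prescribe points $x^k=(\pi^k,\xi_k)\in\mathbb R^2\times\mathbb R$, gradients $v^k$ and stepsizes $\gamma_{k+1}$ for $k\ge-1$. They are arranged in stages $m=m_0,m_0+1,\dots$, where $m_0$ is large, and $\gamma_{-1}:=\Gamma_{m_0-1}$. Stage $m$ has two phases.

- *Ramp.* For $i=1,\dots,8(2m-1)$, take $\pi^k=0$, $\gamma_{k+1}=2^{i/2}\Gamma_{m-1}$ and $v^k=(0,\zeta_k)$. Here $\zeta_k$ decreases in equal steps from $3G_m$ to $2G_m$. The last stepsize is $\Gamma_m$.
- *Loops.* For $i=0,\dots,6/\delta_m-1$, take $\pi^k=\delta_mp_i$, $\gamma_{k+1}=\Gamma_m\bar\gamma_{i+1}$ and $v^k=(G_mu_i,\zeta_k)$. Here $\zeta_k$ decreases in equal steps from $2\tau_mG_m$ to $\tau_mG_m$.

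Set $\xi_k:=\sum_{l\ge k}\gamma_{l+1}\zeta_l$. This is finite because stage $m$ contributes $O(\delta_m+\tau_m)$. Since $\Gamma_mG_m=\delta_m$, we have $x^{k+1}=x^k-\gamma_{k+1}v^k$. Stage $m$ contains $2/\delta_m$ steps of length at least $\delta_m$, so the total length is infinite.

**Claim 11(a).** *P1–P3 hold.*

Within the loops, P1 holds by Lemma 10. Elsewhere the new ratio is at most $\kappa$ and the preceding one is at least $\beta$, so P1 holds again.

Both sides of (11) split into a planar part and a part from the third coordinate. The third coordinate contributes a nonpositive amount to the left side, since $\zeta_k$ is positive and decreasing. The planar part satisfies (11) by itself, except at the first index of a loop phase. There it contributes $\kappa^2G_m^2\|u_0\|^2=G_m^2$, while the right side is $2G_m^2$. This proves P2.

The stepsizes are at least $1$ and the steps are bounded, so P3 holds for every $\nu\in(0,1]$.

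**Claim 11(b).** *There are values $f_k$ for which (13) holds.*

Let $h$ be a convex function on $[0,\xi_{-1}]$ whose derivative interpolates the pairs $(\xi_k,\zeta_k)$ linearly. Let $m(k)$ be the stage of $k$, and put $f_k:=G_{m(k)}\psi(\pi^k)+h(\xi_k)$. In this claim, hidden constants are independent of the stage.

For every $k$ with $\min\{i,j\}\le k<\max\{i,j\}$, the contribution of $h$ to $\mathcal D_{ij}$ is at least
$$
\Delta_k:=\tfrac12(\xi_k-\xi_{k+1})(\zeta_k-\zeta_{k+1})=\tfrac12\gamma_{k+1}\zeta_k(\zeta_k-\zeta_{k+1}).
$$
In stage $m$ we have $\Delta_k\gtrsim\Gamma_{m-1}G_m^2/m$ on the ramp and $\Delta_k\gtrsim\tau_m^2G_m^2/\delta_m$ on the loops. Thus $\Delta_k\gtrsim G_m^2$ throughout the stage. At its last index, $\Delta_k\ge\frac14\tau_m^2\delta_mG_m$.

By sublinearity of $\psi$, the planar contribution to $\mathcal D_{ij}$ is at least $(G_{m(j)}-G_{m(i)})\psi(\pi^j)$. This is nonnegative unless $m(j)>m(i)=m$, in which case it is at least $-O(G_m\delta_{m+1})$. Since $\delta_{m+1}/(\tau_m^2\delta_m)\to0$, for large $m_0$ this loss is at most half of the last $\Delta_k$ of stage $m$.

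Consequently, for $i\ne j$ and $m=\min\{m(i),m(j)\}$,
$$
\mathcal D_{ij}\gtrsim G_m^2\gtrsim\|v^i-v^j\|^2 ,
$$
which proves the claim.

The extension theorem now provides $f$. As $x^k\to0$ and $v^k\to0$, the origin minimizes $f$. ∎

### C. Closing remarks

In [16, Rem. 3.5] it is asked under which conditions $\sum_k\gamma_k=\infty$ gives convergence without differentiability. By Theorem 6, any positive margin suffices. With zero margin it does not, at least when the subgradient may depend on the iteration: the cycle of Lemma 10 follows the adaPG update exactly, since P2 holds with equality.

Our constants depend on the dimension and are not optimized, so the dimension-free bound of [17] remains the better estimate for moderate $K$. Theorem 11 concerns one value of $q$, and we do not know whether infinite length can occur for every $q\in[1,2]$. It would also be of interest to treat step-length caps such as that of [6] with the chord criterion.
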